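\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the incremental proximal gradient
scheme with penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petrot and Nimana proposed an incremental proximal gradient method for
minimizing a sum of composite convex functions over the minimizers of a smooth
convex function. We give a short proof of their theorem that the iterates
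converge to a solution. Each component is evaluated at the point produced by
its own proximal step, and the distance between these points is treated as a
second penalty. Boundedness, feasibility, optimality and convergence then all
follow from one inequality. The proof needs no Lipschitz constants of the
components and no bounds on subgradients along the iterates, so it also covers
extended-valued components.
\end{abstract}

\section{Introduction}

For $i=1,\dots,m$, let $F_i:=f_i+h_i$, where $f_i,h_i:\R^n\to\R$ are convex
and $h_i$ has an $L_i$-Lipschitz gradient. Given a convex function
$g:\R^n\to\R$ with an $L_g$-Lipschitz gradient and $\min g=0$, consider the
problem
\begin{equation}\label{MP}
\begin{array}{ll}
\text{minimize} & F(x):=\sum_{i=1}^m F_i(x)\\[2pt]
\text{subject to} & x\in C:=\argmin g.
\end{array}
\end{equation}
Its solution set $\Sol$ is assumed to be nonempty, and its optimal value is
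denoted by $F_*$.

Incremental methods treat such a sum one component at a time. Passty
\cite{P79} proved ergodic convergence for cyclic resolvent steps. Bertsekas
\cite{B11} proved convergence of the iterates for incremental proximal methods,
assuming bounds on the subgradients met along the way. These bounds allow all
the components to be compared at a common point of each cycle.

Penalty methods for the constraint $x\in\argmin g$ are often analysed under a
summability condition on the conjugate of $g$, due to Attouch and Czarnecki
\cite{AC10}. For schemes with a single proximal step on the objective,
convergence of the iterates was obtained in \cite{ACP11,ACP11-2,CNP16}; see
\cite{BCCH25} for rates. For cyclic schemes with several monotone operators,
ergodic convergence was obtained in \cite{ACP11,NP17}.

Petrot and Nimana \cite{PN19} combined the two approaches. Their main theorem
asserts convergence of the iterates themselves, for every $m$. Their proof, the
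only one we know of, estimates each cycle twice. The first estimate uses
monotonicity and gives boundedness and asymptotic feasibility
\cite[Lemmas 7 and 9]{PN19}. Boundedness supplies local Lipschitz constants,
with which the second estimate moves all function values to a common point. An
averaging argument is then used to identify the limit.

The purpose of this note is to show that one estimate is enough. We leave each
function value at the point where the algorithm produces it. The usual proximal
gradient inequality already contains the squared distances between consecutive
points, and they penalize disagreement between these points in the same way as
$g$ penalizes infeasibility. Along a suitable subsequence both penalties vanish,
so the points merge in the limit. The classical ingredients of the argument are
credited in Remark~\ref{rem-credit}.

We close this section with notation, which follows \cite{BC11}. The
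subdifferential of a convex function $f$ is $\partial f$. For $r>0$, the point
$y=\prox_{rf}(x)$ is characterized by $x-y\in r\,\partial f(y)$. The conjugate
of $g$ and the support function of $C$ are
\[
g^*(q):=\sup_{x\in\R^n}\{\ip{q}{x}-g(x)\},\qquad
\sigma_C(q):=\sup_{x\in C}\ip{q}{x}.
\]
The indicator function of $C$ is $\delta_C$, and $N_C:=\partial\delta_C$ is the
normal cone. Thus $N_C(u)=\{q:\sigma_C(q)=\ip{q}{u}\}$ for $u\in C$, and
$\ran(N_C)$ is the union of these cones.

\section{Algorithm and Convergence Result}

The method of \cite{PN19} reads as follows.

\begin{algo}\label{alg}
Take $x_1\in\R^n$ and positive sequences $(\alpha_k)_{k\ge1}$ and
$(\beta_k)_{k\ge1}$. For $k\ge1$, compute
\begin{align*}
\varphi_{1,k}&:=x_k-\alpha_k\beta_k\nabla g(x_k),\\
\varphi_{i+1,k}&:=\prox_{\alpha_kf_i}
   \bigl(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\bigr),
   \qquad i=1,\dots,m,\\
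x_{k+1}&:=\varphi_{m+1,k}.
\end{align*}
\end{algo}

We work under the same hypotheses as \cite{PN19}:
\begin{itemize}
\item[(H1)] $\partial\bigl(\sum_{i=1}^mf_i+\delta_C\bigr)
   =\sum_{i=1}^m\partial f_i+N_C$;
\item[(H2)] $\sum_{k=1}^\infty\alpha_k=+\infty$ and
   $\sum_{k=1}^\infty\alpha_k^2<+\infty$;
\item[(H3)] $0<\liminf_{k\to\infty}\alpha_k\beta_k
   \le\limsup_{k\to\infty}\alpha_k\beta_k<2/L_g$;
\item[(H4)] $\sum_{k=1}^\infty\alpha_k\beta_k
   \bigl[g^*(p/\beta_k)-\sigma_C(p/\beta_k)\bigr]<+\infty$
   for every $p\in\ran(N_C)$.
\end{itemize}

\begin{remark}\label{rem-hyp}
By (H2) and (H3), $\alpha_k\to0$ and $\beta_k\to+\infty$. The terms of the
series in (H4) are nonnegative, because $g=0$ on $C$ gives $g^*\ge\sigma_C$.
\end{remark}

\begin{theorem}[{\cite[Theorem 3]{PN19}}]\label{main}
Under {\rm(H1)--(H4)}, every sequence $(x_k)_{k\ge1}$ generated by
Algorithm~\ref{alg} converges, and its limit belongs to $\Sol$.
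\end{theorem}

Apart from elementary subdifferential calculus, we use only two textbook
inequalities: the descent lemma and the Baillon--Haddad inequality.

\begin{proposition}[{\cite[Theorem 18.15]{BC11}}]
If $h:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, then for all
$x,y\in\R^n$,
\begin{gather}
h(y)\le h(x)+\ip{\nabla h(x)}{y-x}+\tfrac L2\|y-x\|^2,\label{descent}\\
\|\nabla h(x)-\nabla h(y)\|^2\le L\ip{\nabla h(x)-\nabla h(y)}{x-y}.\label{BH}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
By (H2) and (H3), there are $c>0$ and $k_0$ such that
\[
2-\alpha_k\beta_kL_g\ge4c\quad\text{and}\quad 1-\alpha_kL_i\ge4c
\qquad(k\ge k_0,\ i=1,\dots,m).
\]
Put $d_k:=\max_{1\le i\le m}\|\varphi_{i+1,k}-\varphi_{i,k}\|$, and define the
objective gap and the penalty of the $k$th cycle by
\[
E_k:=\sum_{i=1}^mF_i(\varphi_{i+1,k})-F_*,\qquad
P_k:=c\Bigl(\beta_k\,g(\varphi_{1,k})+\frac{d_k^2}{\alpha_k}\Bigr)\ge0.
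\]
Let $u\in\Sol$ be arbitrary. In the first two steps $k\ge k_0$, and we write
$\varphi_i$ for $\varphi_{i,k}$.

\medskip\noindent\emph{Step 1: the effect of one cycle.}
Convexity and \eqref{descent}, with $\alpha_k\beta_kL_g\le2$, give
$\ip{\nabla g(x_k)}{x_k-u}\ge g(x_k)\ge g(\varphi_1)\ge0$. Expanding the square
and using \eqref{BH} with $\nabla g(u)=0$, we get
\begin{align}
\|\varphi_1-u\|^2
&\le\|x_k-u\|^2-\alpha_k\beta_k(2-\alpha_k\beta_kL_g)
   \ip{\nabla g(x_k)}{x_k-u}\notag\\
&\le\|x_k-u\|^2-4c\,\alpha_k\beta_k\,g(\varphi_1).\label{gstep}
\end{align}
Next, the characterization of the proximal point gives the first inequality
below, and convexity with \eqref{descent} gives the second:
\begin{align*}
f_i(\varphi_{i+1})-f_i(u)&\le
 \ip{\alpha_k^{-1}(\varphi_i-\varphi_{i+1})-\nabla h_i(\varphi_i)}
    {\varphi_{i+1}-u},\\
h_i(\varphi_{i+1})-h_i(u)&\le
 \ip{\nabla h_i(\varphi_i)}{\varphi_{i+1}-u}
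 +\tfrac{L_i}{2}\|\varphi_{i+1}-\varphi_i\|^2.
\end{align*}
Add them, multiply by $2\alpha_k$, and use
$2\ip{a}{b}=\|a+b\|^2-\|a\|^2-\|b\|^2$ to obtain
\begin{equation}\label{fstep}
\|\varphi_{i+1}-u\|^2\le\|\varphi_i-u\|^2
 -2\alpha_k\bigl(F_i(\varphi_{i+1})-F_i(u)\bigr)
 -4c\|\varphi_{i+1}-\varphi_i\|^2.
\end{equation}
Summing \eqref{fstep} over $i$ and adding \eqref{gstep} yields
\begin{equation}\label{cycle}
\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\alpha_k(E_k+2P_k).
\end{equation}

\medskip\noindent\emph{Step 2: the penalty compensates for a negative gap.}
Since $0\in\partial(F+\delta_C)(u)$ and the $h_i$ are differentiable, (H1)
provides $w_i\in\partial F_i(u)$ such that
$p:=-\frac1c\sum_{i=1}^m w_i\in N_C(u)$. Put
$W:=\frac mc\sum_{i=1}^m\|w_i\|$. As $\|\varphi_{i+1}-\varphi_1\|\le md_k$,
\[
E_k\ge\sum_{i=1}^m\ip{w_i}{\varphi_{i+1}-u}
   \ge-c\ip{p}{\varphi_1-u}-cWd_k.
\]
Using the definition of $g^*$ and the equality
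$\ip{p/\beta_k}{u}=\sigma_C(p/\beta_k)$, and maximizing a quadratic in $d_k$,
we deduce
\begin{align}
-(E_k+P_k)
&\le c\bigl[\ip{p}{\varphi_1-u}-\beta_kg(\varphi_1)\bigr]
   +c\bigl[Wd_k-d_k^2/\alpha_k\bigr]\notag\\
&\le c\beta_k\bigl[g^*(p/\beta_k)-\sigma_C(p/\beta_k)\bigr]
   +\tfrac c4W^2\alpha_k=:\varepsilon_k(u).\label{lower}
\end{align}
Here $\varepsilon_k(u)\ge0$ by Remark~\ref{rem-hyp}, and
$\sum_k\alpha_k\varepsilon_k(u)<+\infty$ by (H4) and (H2).

\medskip\noindent\emph{Step 3: convergence.}
Let $R_k:=\max\{E_k,P_k\}\ge0$. The number $E_k+2P_k+\varepsilon_k(u)$ is at
least $E_k$, and by \eqref{lower} it is at least $P_k$. Hence
$E_k+2P_k\ge R_k-\varepsilon_k(u)$, and summing \eqref{cycle} gives
\begin{equation}\label{key}
\|x_t-u\|^2+2\sum_{k=s}^{t-1}\alpha_kR_k
\le\|x_s-u\|^2+2\sum_{k=s}^\infty\alpha_k\varepsilon_k(u)
\qquad(t>s\ge k_0).
\end{equation}
So $(x_k)$ is bounded and $\sum_k\alpha_kR_k<+\infty$. Since
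$\sum_k\alpha_k=+\infty$, there are indices $k_j\to\infty$ and a point $z$ with
$R_{k_j}\to0$ and $x_{k_j+1}\to z$.

Because $\alpha_k\to0$ and $\beta_k\to+\infty$, it follows from $P_{k_j}\to0$
that $d_{k_j}\to0$ and $g(\varphi_{1,k_j})\to0$. As
$\varphi_{m+1,k_j}=x_{k_j+1}$, we get $\varphi_{i,k_j}\to z$ for every $i$.
Lower semicontinuity now gives
\[
g(z)=0\qquad\text{and}\qquad F(z)-F_*\le\liminf_{j\to\infty}E_{k_j}\le0,
\]
that is, $z\in\Sol$. We may therefore take $u=z$ and $s=k_j+1$ in \eqref{key}:
\[
\limsup_{t\to\infty}\|x_t-z\|^2
\le\|x_{k_j+1}-z\|^2+2\sum_{k>k_j}\alpha_k\varepsilon_k(z).
\]
The right-hand side tends to $0$ as $j\to\infty$. Thus $x_k\to z$.
\end{proof}

We end with the origins of the argument and with what else it proves.

\begin{remark}\label{rem-credit}
\begin{itemize}
\item[(i)] Inequality \eqref{fstep} is the standard proximal gradient
inequality; compare \cite[Lemma 2.3]{BT09}. The use of $g^*$ in \eqref{lower}
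comes from \cite{AC10,ACP11}; see also \cite[(13)]{BCCH25}. Absorbing the
subgradients at a fixed point $u$ into the squared step lengths is the device
behind the ergodic theorems of \cite{P79,ACP11,NP17}. Both ideas appear in
\cite[Lemma 7]{PN19}, as does spending only half of the penalty $g$. The last
lines of Step~3 are the usual quasi-Fej\'er argument \cite{C01}. What we add is
to apply these devices to the gap $E_k$, whose terms are evaluated at $m$
different points, so that the estimate which gives boundedness also gives an
optimal cluster point.

\item[(ii)] Compared with \cite{PN19}, this removes the second estimate of the
cycle, the local Lipschitz and subgradient bounds, the control of
$\nabla h_i(\varphi_{i,k})-\nabla h_i(u)$, the separate lemma on asymptotic
feasibility, and the averaging. Removing the averaging also closes a gap. In the
arXiv version of \cite{PN19}, the Silverman--Toeplitz theorem is applied to
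averages of the whole sequence $(\varphi_{1,k})_{k\ge1}$ at a stage where only a
subsequence is known to converge.
\end{itemize}
\end{remark}

\begin{remark}
\begin{itemize}
\item[(i)] The proof holds word for word for proper, convex, lower
semicontinuous $f_i:\R^n\to(-\infty,+\infty]$, if $F_*$ is finite and attained
and (H1)--(H4) hold. Indeed, Steps 1 and 2 evaluate $f_i$ only at $u$ and at
$\varphi_{i+1,k}$, where it is finite, and Step~3 uses only lower
semicontinuity. The additional Lipschitz and bounded subdifferential
assumptions made for this case in \cite[Remark 6(i)]{PN19} can thus be dropped.

\item[(ii)] The lower bound in (H3) was used only to pass from
$\beta_{k_j}g(\varphi_{1,k_j})\to0$ to $g(\varphi_{1,k_j})\to0$. It can
therefore be weakened to $\liminf_{k\to\infty}\beta_k>0$.
\end{itemize}
\end{remark}

\section{Conclusions}

Once the disagreement between the inner iterates is counted as part of the
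penalty, the convergence theorem of Petrot and Nimana follows from the single
inequality \eqref{key}. The proof covers the whole range of step sizes in (H3),
and it applies without change to extended-valued components.

\end{document}
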